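# GRADIENT BIJECTIONS ON INCOMPLETE NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our subject is the extent to which the gradient mapping $\nabla f$ of a convex function can force the underlying space to be *complete*. Asplund and Rockafellar [1, Theorem 4] considered a barrelled space $X$ with strongly complete dual. They proved that if $\nabla f$ is a homeomorphism of $X$ onto $X^*$ in the strong topologies, then $X$ is a reflexive Banach space. For normed $X$, norm-to-weak continuity of the inverse is enough (see the remark in §5).

We show that continuity of the inverse cannot be dropped, even when $\nabla f$ is Lipschitzian. Let $\Gamma$ have the cardinality of the continuum. For each $2\le q<\infty$ we construct an equivalent norm on $\ell_q(\Gamma)$ and a dense, proper, barrelled subspace $X$ on which the gradient of $f=\frac12\|\cdot\|^2$ is a *bijection* onto $X^*$. This bijection is Hölder continuous on bounded sets, and it is Lipschitzian if $q\ge5$ (Theorem 1).

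For inner product spaces we find the exact point at which *surjectivity* begins to imply completeness. If a convex function on such a space has a Lipschitzian gradient onto the dual, the space is complete (Theorem 2). This fails for every modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. It also fails for Lipschitzian gradients on subspaces of $\ell_q(\Gamma)$, for every $2<q<\infty$ (Theorem 3).

The later theory of Legendre functions [2], [5] is set in Banach spaces, and the earlier work closest to ours concerns norms. For a smooth norm, $\nabla f$ is onto when every functional attains its norm, and it is one-to-one when the norm is strictly convex. James [8] found an incomplete space on which every functional attains its norm, but his space is neither strictly convex nor smooth. Blatter [3] proved that a normed space is complete if each nonempty closed convex subset has a point of least norm. Between these results lies the question whether a strictly convex space on which every functional attains its norm must be complete. We believe that the question goes back to Blatter, and we know of no earlier answer. The corollary to Theorem 1 answers it in the negative.

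Our examples are all nonseparable. They need no set-theoretic assumption beyond the axiom of choice. The device of keeping continuum many unused coordinates in reserve is borrowed from Klee [9].

**2. Basic definitions.** All spaces are real. Fix $2\le q<\infty$, and let $p=q/(q-1)$. Let $\Gamma$ be the first ordinal of cardinality $\mathfrak c=2^{\aleph_0}$. Its countable subsets are bounded, and its bounded subsets have cardinality less than $\mathfrak c$. Put $E=\ell_q(\Gamma)$ and $Y=\ell_p(\Gamma)$, in the usual pairing. The usual norms are written $|\cdot|_q$, $|\cdot|_p$, and the unit vectors $e_\gamma$. Note that $Y$ has cardinality $\mathfrak c$. The letters $c,C$ denote positive constants, which may change from line to line.

The construction depends on positive sequences $(a_k)_{k\ge1}$ and $(\rho_k)_{k\ge1}$ with

$$\sum a_k=1,\qquad a_{k+1}\le a_k/2,\qquad a_{k+1}/a_k\to0,\qquad \rho_{k+1}\le\rho_k/2. \tag{2.1}$$

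We always assume that $\rho_1\le1/16$, and that $\rho_1$ is below a bound, depending only on $q$, which is specified in the proof of Proposition 4.

Let $U=\{y\in Y\mid |y|_p<2\}$. Assign to each $\gamma\in\Gamma$ a *level* $k(\gamma)\in\{1,2,\dots\}$ and a *label* $w_\gamma\in U$, so that every pair of level and label occurs $\mathfrak c$ times. Write $r_\gamma=\rho_{k(\gamma)}$. For $s=\pm1$ and $y\in U$, define

$$\varphi_{\gamma,s}(y)=\sum_{\beta<\gamma}\Big[\tfrac1p|y(\beta)|^p-\kappa\big(y(\beta)^5-s\,w_\gamma(\beta)^5\big)^2\Big]+s\,r_\gamma\,y(\gamma), \tag{2.2}$$

where $\kappa=10^{-6}(p-1)$. For $|t|,|w|<2$, the second derivative in $t$ of $\kappa(t^5-w^5)^2$ is at most $(p-1)/4\le\frac12(p-1)|t|^{p-2}$. Hence

$$\varphi_{\gamma,s}(y)-\tfrac1{2p}\sum_{\beta<\gamma}|y(\beta)|^p\quad\text{is convex on }U. \tag{2.3}$$

The functions $\varphi_{\gamma,s}$ are thus convex and continuously differentiable, and their gradients are uniformly bounded on $U$. Put

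$$g_0(y)=\tfrac1p|y|_p^p,\qquad g_k=\sup\{\varphi_{\gamma,s}\mid k(\gamma)=k,\ s=\pm1\},\qquad g=\sum_{k\ge1}a_kg_k .$$

These are even, convex, Lipschitzian functions on $U$.

Call $\gamma$ *fresh* for $y$ if $w_\gamma=y$ and $\gamma$ lies above the support of $y$. Each level contains $\mathfrak c$ fresh indices, and for these $\varphi_{\gamma,1}(y)=g_0(y)$. Together with Young's inequality this gives

$$g_0\le g_k\le g_0+\rho_k^q/q. \tag{2.4}$$

We say that $(\gamma,s)$, or simply $\gamma$, is *active* at $y$ if $\varphi_{\gamma,s}(y)=g_{k(\gamma)}(y)$. By (2.4), an active pair satisfies

$$\tfrac1p\sum_{\beta\ge\gamma}|y(\beta)|^p+\kappa\sum_{\beta<\gamma}\big(y(\beta)^5-s\,w_\gamma(\beta)^5\big)^2\le s\,r_\gamma\,y(\gamma). \tag{2.5}$$

The level $k$ is *free* at $y$ if $g_k(y)=g_0(y)$, and in that case its fresh indices are active. We always have $\varphi_{\gamma,s}(y)-g_0(y)\le r_\gamma|y(\gamma)|$. So at a level which is not free the supremum is also attained, there are only finitely many active indices, and $y(\gamma)\ne0$ for each of them.

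Let
$$K=\{y\in U\mid g(y)\le1/p\},\qquad \Sigma=\{y\in U\mid g(y)=1/p\}.$$
By (2.4), $K$ is a closed symmetric convex body with boundary $\Sigma$, and $\frac12\le|y|_p\le1$ on $\Sigma$. In §§3–5 we take

$$\|x\|=\max_{y\in K}\langle x,y\rangle,\qquad f(x)=\tfrac12\|x\|^2,\qquad x\in E.$$

For $y\in\Sigma$ write $F(y)=\partial g(y)$. The nonzero $x$ with $\langle x,y\rangle=\|x\|$ are exactly the positive multiples of elements of $F(y)$. Our aim is to find a proper subspace which meets each of these cones in exactly one ray.

The following notation refers to a given $y\in\Sigma$. Let $A=A(y)$ be the set of active indices, and $A_k$ the set of those of level $k$. By (2.5), an index cannot be active with both signs, since $y\neq0$. Denote its sign by $s_\gamma$, and put

$$u=\nabla g_0(y),\qquad v_\gamma=\nabla\varphi_{\gamma,s_\gamma}(y),\qquad \tau(\beta)=\Big(\sum_{\alpha\ge\beta}|u(\alpha)|^q\Big)^{1/q},\qquad \eta_\gamma=(r_\gamma|y(\gamma)|)^{1/2}.$$

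Here $|y(\beta)|=|u(\beta)|^{q-1}\le|u(\beta)|\le1$. For $\gamma\in A$, (2.5) yields

$$s_\gamma u(\gamma)=|u(\gamma)|\le\tau(\gamma)\le2r_\gamma,\qquad \eta_\gamma\le2r_\gamma, \tag{2.6}$$

$$|v_\gamma(\beta)-u(\beta)|\le\eta_\gamma\,y(\beta)^4\ \ (\beta<\gamma),\qquad v_\gamma(\gamma)=s_\gamma r_\gamma,\qquad v_\gamma(\beta)=0\ \ (\beta>\gamma). \tag{2.7}$$

In particular,

$$|v_\gamma-u|_\infty\le2r_\gamma,\qquad |v_\gamma(\beta)|\le2|u(\beta)|\quad(\beta\ne\gamma). \tag{2.8}$$

The first index $0\in\Gamma$ is not active, because $\tau(0)\ge\frac12$.

Adjoin to $A$ a symbol $\infty$, with $v_\infty=u$. For $d\in\ell_1(A\cup\{\infty\})$ let $Sd=\sum d_iv_i$, and denote the range of $S$ by $R(y)$. Let $\sigma(d)$ be the sum of all the entries of $d$, and $\sigma_k(d)$ their sum over $A_k$. We call $d$ *balanced* if $\sigma_k(d)\le a_k\sigma(d)$ for every $k$, with equality when $k$ is not free.

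**PROPOSITION 1.** *Let $y\in\Sigma$.*

(a) *If $y'\in\Sigma$ and $y'\ne\pm y$, then $A(y)\cap A(y')$ is finite.*

(b) *$F(y)$ consists of the vectors $Sd$ with $d$ nonnegative and balanced and $\sigma(d)=1$.*

**Proof.** Along a sequence of distinct indices $\gamma_n\in A(y)\cap A(y')$, both $y(\gamma_n)$ and $y'(\gamma_n)$ would tend to $0$. By (2.5), the coordinatewise fifth powers of $y$ and $y'$ would then be uniformly approximated, up to sign, by the same vectors. This forces $y'=\pm y$ and proves (a).

For (b) we use a similar observation. Suppose $y_n\to y$ and $(\gamma_n,s_n)$ is active at $y_n$, with the $\gamma_n$ distinct. Then $y_n(\gamma_n)\to0$, so both sums in (2.5) tend to $0$. It follows that

$$\varphi_{\gamma_n,s_n}(y_n)\to g_0(y),\qquad \nabla\varphi_{\gamma_n,s_n}(y_n)\to u\ \text{ weakly}, \tag{2.9}$$

since the gradients are bounded and converge in each coordinate.

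Let $G_k$ be the set of vectors $u+\sum_{\gamma\in A_k}\lambda_\gamma(v_\gamma-u)$, where $\lambda_\gamma\ge0$ and $\sum\lambda_\gamma\le1$, with equality required if $k$ is not free. Clearly $G_k\subset\partial g_k(y)$. If $k$ is not free, $G_k$ is a polytope. If $k$ is free, then by (2.9) it is a weakly continuous image of a weak\* compact subset of $\ell_1(A_k)$. In both cases it is convex and weakly compact.

Given $h\in Y$, choose for large $n$ a pair $(\gamma_n,s_n)$ of level $k$ which is active at $y_n=y+h/n$. By monotonicity of $\partial g_k$,
$$g_k'(y;h)\le\langle\nabla\varphi_{\gamma_n,s_n}(y_n),h\rangle .$$
Along a subsequence, either the pair is constant, and hence active at $y$, or the $\gamma_n$ are distinct. In the second case (2.9) applies and shows that $k$ is free. In either case the right side tends to $\langle x,h\rangle$ for some $x\in G_k$. Thus $\partial g_k(y)=G_k$.

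Now $g'(y;\cdot)=\sum a_kg_k'(y;\cdot)$ is the support function of the weakly compact convex set $\sum a_kG_k$. Therefore $F(y)=\sum a_kG_k$, which is (b).

**3. Differentiability of the norm.** For $y\pm h$ in the closed unit ball of $Y$, with $h\ne0$, let
$$\Delta=g(y+h)+g(y-h)-2g(y),$$
and let $\Delta_0$ be the corresponding second difference of $g_0$.

**PROPOSITION 2.** (a) *One has $\Delta_0\ge c|h|_p^2$. Moreover $\Delta\ge a_n\Delta_0/2$, where $n$ is the least positive integer with $2\rho_n^q\le\Delta_0$.*

(b) *If $\sum\rho_k^{q-2}/a_{k+1}<\infty$, then $\Delta\ge c|h|_p^2$.*

*The constants are independent of $y$ and $h$.*

**Proof.** For $B\subset\Gamma$, let $y_B,h_B$ be the restrictions to $B$, and let $\Delta(B)$ be the contribution of the coordinates in $B$ to $\Delta_0$. The coordinate $\beta$ contributes at least $(p-1)h(\beta)^2(|y(\beta)|+|h(\beta)|)^{p-2}$. By Hölder's inequality,

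$$\Delta(B)\ge(p-1)\,|h_B|_p^2\,\big(|y_B|_p+|h_B|_p\big)^{p-2}. \tag{3.1}$$

This gives the first assertion. By (2.4), the second difference of $g_n$ is at least $\Delta_0-\rho_n^q\ge\Delta_0/2$. This proves (a).

For each $k<n$ choose $\gamma_k$ of level $k$ active at $y$. By (2.3), the second difference of $g_k$ is at least $\frac12\Delta(\{\beta\mid\beta<\gamma_k\})$. Partition $\Gamma$ into sets $B_1,\dots,B_n$ as follows. Put $\beta$ in $B_k$ for the least $k<n$ with $\beta<\gamma_k$, and in $B_n$ if there is no such $k$. Then
$$\Delta\ge\tfrac12\sum_{k\le n}a_k\Delta(B_k).$$

Let $2\le k\le n$. No element of $B_k$ lies below $\gamma_{k-1}$, so $|y_{B_k}|_p\le C\rho_{k-1}^{q-1}$ by (2.5). Since $\Delta(B_k)\le\Delta_0<2\rho_{k-1}^q$, (3.1) gives $|h_{B_k}|_p\le C\rho_{k-1}^{q-1}$ as well. Using (3.1) again, with $(q-1)(2-p)=q-2$, we obtain

$$\Delta\ge c\Big(|h_{B_1}|_p^2+\sum_{k=2}^n a_k\,\rho_{k-1}^{2-q}\,|h_{B_k}|_p^2\Big).$$

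Assertion (b) follows from $|h|_p\le\sum|h_{B_k}|_p$ and the Cauchy–Schwarz inequality.

**COROLLARY.** *The dual norm is uniformly convex, and $f$ is Fréchet differentiable on $E$. If $\|x\|=\|x'\|=1$, $\nabla f(x)=y+h$ and $\nabla f(x')=y-h$, then*

$$\Delta\le C\,\|x-x'\|\,|h|_p. \tag{3.2}$$

*Under the hypothesis of Proposition 2(b), $\nabla f$ is Lipschitzian on $E$.*

**Proof.** If $y\pm h\in\Sigma$, then $g(y)=1/p-\Delta/2$. Since $g$ is Lipschitzian, Proposition 2(a) shows that $K$ is uniformly convex. Differentiability of $f$ follows.

Next, $x=\lambda v$ with $v\in F(y+h)$, and $\lambda\ge c$ because the subgradients of $g$ are bounded. The subgradient inequality gives $\langle v,h\rangle\ge\Delta/2$. Thus $\langle x,h\rangle\ge c\Delta$, and likewise $\langle x',-h\rangle\ge c\Delta$. Adding these gives (3.2). The last assertion follows on the unit sphere, and then on $E$ by homogeneity.

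**4. Independence of subgradients.** Put
$$\varepsilon_k=a_k\rho_k,\qquad \delta_k=a_{k+1}\rho_k,$$
so that $\delta_k=o(\varepsilon_k)$. We say that $z\in E$ is *marked*, with *marks* $\beta_k\in\Gamma$, if there are constants $c,C$ such that

$$|z(\beta_k)|\ge c\,\varepsilon_k,\qquad \sup_{\beta>\beta_k}|z(\beta)|\le C\delta_k \tag{4.1}$$

for all large $k$. Two sequences of marks for the same vector agree eventually. A marked vector is *attached to* $y\in\Sigma$ if its marks eventually lie in $A(y)$ and no index occurs among them infinitely often.

Suppose that finitely many marked vectors have pairwise distinct marks for infinitely many $k$. A nontrivial linear combination of them satisfies (4.1) for all large such $k$, at the largest mark of a vector actually involved. In particular the vectors are linearly independent.

Now let $x_1,\dots,x_m$ be attached to $y_1,\dots,y_m$, where $y_i\ne\pm y_j$ for $i\ne j$. Proposition 1(a) has two consequences.

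(4.2) For large $k$ the marks of the $x_i$ are pairwise distinct. For any given $y\ne\pm y_1,\dots,\pm y_m$, they eventually lie outside $A(y)$.

(4.3) No linear combination of the $x_i$ has a last nonzero coordinate.

Indeed, a nontrivial combination is marked, and no index is a mark infinitely often. On the other hand, the marks of a vector with a last nonzero coordinate must eventually equal that coordinate.

A coefficient vector $\mu\ge0$ is *full* if $\mu_\infty=0$ and $\sigma_k(\mu)=a_k$ for every $k$. Then $S\mu\in F(y)$. We call $y$ *poor* if no level is free and $A_k$ is a singleton for all large $k$. Otherwise $y$ is *rich*.

**PROPOSITION 3.** (a) *If no level is free at $y$, then every vector $\sum a_kv_{\gamma_k}$ with $\gamma_k\in A_k$ is attached to $y$.*

(b) *Let $y$ be rich, and let $W\subset A\cup\{\infty\}$ be a finite set containing none of the sets $A_k$. Then there is a family of $\mathfrak c$ vectors attached to $y$, each of the form $S\mu$ with $\mu$ full and zero on $W$, with the following property. Any two of them span a plane which has a basis of two vectors attached to $y$ whose marks differ for infinitely many $k$.*

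**Proof.** In (a), take $\beta_k=\max_{j\le k}\gamma_j$. The sum of the first $k$ terms vanishes above $\beta_k$, and its modulus at $\beta_k$ is $\varepsilon_j\ge\varepsilon_k$ for some $j\le k$. For $l>k$ and $\beta\ge\beta_k$ we have $|v_{\gamma_l}(\beta)|\le4\rho_k$ by (2.6) and (2.8). The remaining terms therefore contribute $O(\delta_k)$, and (4.1) holds. Every active $\gamma$ has $\tau(\gamma)>0$, so by (2.6) it lies below all active indices of sufficiently high level. The nondecreasing sequence $\beta_k$ is thus not eventually constant.

In (b), choose $\gamma_k\in A_k\setminus W$ for every $k$. Suppose first that some level $j$ is free. Take $\mathfrak c$ pairwise disjoint increasing sequences $(\xi_n)$ of fresh indices of level $j$, all outside $W$ and above all the $\gamma_k$. To each sequence associate the vector

$$\sum_{k\ne j}a_kv_{\gamma_k}+b\sum_n\varepsilon_nv_{\xi_n},\qquad b=a_j\Big/\sum_n\varepsilon_n .$$

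Since $v_{\xi_n}=u+\rho_je_{\xi_n}$ and $\varepsilon_{k+1}\le\delta_k$, this vector is attached to $y$ with marks $\xi_k$. These vectors form the required family.

Suppose next that no level is free. For $k$ in some infinite set $\Lambda$ we can choose $\gamma'_k\in A_k\setminus W$ different from $\gamma_k$. For $I\subset\Lambda$, let $x_I$ be the vector in (a) with $\gamma_k$ replaced by $\gamma'_k$ for $k\in I$. Let $I$ run through $\mathfrak c$ sets whose pairwise symmetric differences are infinite.

For two such sets, $x_I-x_{I'}$ is the sum of the vectors $\pm a_l(v_{\gamma_l}-v_{\gamma'_l})$ over $l\in I\triangle I'$. By (2.8) the $l$th term has supremum norm at most $4\varepsilon_l$. As in (a), it follows that $x_I-x_{I'}$ is attached to $y$, with marks
$$\max\{\gamma_l,\gamma'_l\mid l\in I\triangle I',\ l\le k\}.$$
Each of these indices is used in exactly one of $x_I$, $x_{I'}$. So one of these two vectors has marks different from those of $x_I-x_{I'}$ for infinitely many $k$. This finishes the proof.

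We next show that $R(y)$ has room for at most one direction built from vectors attached to other points. The reason is that the $v_\gamma$ with small $\tau(\gamma)$ all nearly agree with $u$ on the earlier coordinates. Their effect there is therefore governed by the single linear functional
$$L_t(d)=d_\infty+\sum\{d_\gamma\mid\gamma\in A,\ \tau(\gamma)\le t\},\qquad t>0 .$$

**PROPOSITION 4.** *Let $y\in\Sigma$, $t>0$ and $z=Sd$. Let $\beta\notin A$ satisfy $\tau(\beta)>t$, and put $I=\{\gamma\in A\mid\gamma>\beta,\ \tau(\gamma)>t\}$. Then $|z(\beta)|$, and $|d_\gamma|$ for each $\gamma\in I$, are at most*

$$C\Big(|L_t(d)|+t^{-p}\sup_{\alpha>\beta}|z(\alpha)|+t^{(q-1)/2}|d|_1\Big),$$

*where $C$ depends only on $q$.*

**Proof.** We first count active indices. Put $\theta_\gamma=|u(\gamma)|/r_\gamma\in[0,2]$. For $\gamma\in A_k$, (2.5) gives

$$\tau(\gamma)^q\le2\rho_k^q\,\theta_\gamma^{q-1}. \tag{4.4}$$

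Applying this to the first $\gamma\in A_k$ with $\lambda<\theta_\gamma\le2\lambda$, we see that there are at most $2^q/\lambda$ such indices. Hence at most $2^{q+1}/\lambda$ indices in $A_k$ have $\theta_\gamma>\lambda$. It also follows that $\sum_{A_k}\theta_\gamma^{3/2}\le C_0$, where $C_0$ depends only on $q$.

The bound on $\rho_1$ announced in §2 is $16C_0\rho_1\le1$. Since $\eta_\gamma\le r_\gamma\theta_\gamma^{1/2}$, we then have

$$\eta_\gamma\le1/8,\qquad \sum_{\gamma\in A}\eta_\gamma\theta_\gamma\le1/8. \tag{4.5}$$

If $\gamma\in A_k$ and $\tau(\gamma)>t$, then $\theta_\gamma>\frac12(t/\rho_k)^p$ by (4.4). Consequently $I$ is finite, and

$$\sum_{\gamma\in I}1/r_\gamma\le2^{q+2}\,t^{-p}\sum_k\rho_k^{p-1}\le Ct^{-p}. \tag{4.6}$$

For $\alpha\ge\beta$ put
$$D_\alpha=d_\infty+\sum_{\gamma>\alpha}d_\gamma,\qquad Q_\alpha=\sum_{\gamma>\alpha}d_\gamma\big(v_\gamma(\alpha)-u(\alpha)\big),$$
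where $\gamma$ runs through $A$. Put also
$$M=\max_{\alpha\in I\cup\{\beta\}}|D_\alpha|,\qquad B=\sum_{\gamma>\beta}\eta_\gamma|d_\gamma|,\qquad P=\sum_{\gamma\in I}|z(\gamma)|/r_\gamma .$$
By (2.7), $|Q_\alpha|\le B\,y(\alpha)^4$. For active $\gamma$ we have $y(\gamma)^4/r_\gamma\le2|y(\gamma)|^p$ by (2.6). Hence $\sum_I|Q_\gamma|/r_\gamma\le2B$.

For $\gamma\in I$ we have $z(\gamma)=s_\gamma r_\gamma d_\gamma+D_\gamma u(\gamma)+Q_\gamma$, that is,

$$d_\gamma=-\theta_\gamma D_\gamma+s_\gamma\big(z(\gamma)-Q_\gamma\big)/r_\gamma. \tag{4.7}$$

At the last element of $I\cup\{\beta\}$ the value of $D$ is $L_t(d)$. At the element preceding $\gamma$ its value is $D_\gamma+d_\gamma$. Since $|1-\theta_\gamma|\le1$, backward induction using (4.7) gives
$$M\le|L_t(d)|+P+2B.$$
If $\tau(\gamma)\le t$, then $\eta_\gamma\le t^{(q-1)/2}$. So (4.5) and (4.7) give
$$B\le t^{(q-1)/2}|d|_1+M/8+(P+2B)/8 .$$
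These two inequalities imply
$$M+B\le C\big(|L_t(d)|+P+t^{(q-1)/2}|d|_1\big).$$
Finally, $|z(\beta)|=|D_\beta u(\beta)+Q_\beta|\le M+B$, and $|d_\gamma|\le2M$ for $\gamma\in I$. Estimating $P$ by (4.6) completes the proof.

To use this estimate we need a further condition on the parameters, namely that there be numbers $t_k>0$ with

$$t_k=o(\varepsilon_k),\qquad t_k^{-p}\delta_k+t_k^{(q-1)/2}=o(\varepsilon_k^2). \tag{4.8}$$

**PROPOSITION 5.** *Assume (4.8), and let $y\in\Sigma$. Let $V$ be spanned by marked vectors $x_1,\dots,x_m$ whose marks, for infinitely many $k$, are pairwise distinct and outside $A(y)$. If $V\cap R(y)\ne\{0\}$, then $V\cap R(y)$ is one-dimensional and $S$ is one-to-one.*

**Proof.** It suffices to show that $S^{-1}(V)$ is one-dimensional. Restrict $k$ to an infinite set along which the hypothesis holds and, after renumbering, the marks of $x_1,\dots,x_m$ are in decreasing order.

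Suppose that $S^{-1}(V)$ contains a plane on which $S$ is not zero. Let $i$ be least such that $x_i$ occurs in the image of some element of this plane. Choose a basis $d,d'$ of the plane such that $x_i$ occurs in $z=Sd$ but not in $z'=Sd'$. Let $\beta$ be the $k$th mark of $x_i$. For large $k$,

$$|z(\beta)|\ge c\,\varepsilon_k,\qquad \sup_{\alpha>\beta}|z(\alpha)|=O(\delta_k),\qquad \sup_{\alpha\ge\beta}|z'(\alpha)|=O(\delta_k).$$

Since $\beta\notin A$, (2.8) gives $|z(\beta)|\le2|d|_1\tau(\beta)$. Hence $\tau(\beta)>t_k$ for large $k$.

Write $L=L_{t_k}$. The vector $L(d')d-L(d)d'$ is annihilated by $L$, and its $\ell_1$ norm is bounded independently of $k$. Proposition 4 and (4.8) yield
$$|L(d')z(\beta)-L(d)z'(\beta)|=o(\varepsilon_k^2).$$
Since $\delta_k=o(\varepsilon_k^2)$, it follows that

$$L(d')=o(\varepsilon_k). \tag{4.9}$$

If $z'\ne0$, then $z'$ satisfies (4.1) at an inactive index $\beta'<\beta$. Proposition 4, applied to $d'$ at $\beta'$, gives $|z'(\beta')|=o(\varepsilon_k)$ by (4.9). This is a contradiction.

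If $z'=0$, apply Proposition 4 to $d'$ at the index $0$ and let $k\to\infty$. We find that $d'_\gamma=0$ whenever $\tau(\gamma)>0$. For each remaining active $\gamma$ we have $v_\gamma=u+s_\gamma r_\gamma e_\gamma$ and $u(\gamma)=0$. Thus $0=z'(\gamma)=s_\gamma r_\gamma d'_\gamma$. Then $d'_\infty u=0$ too, so $d'=0$. This is again a contradiction, and the proof is complete.

**5. Gradient bijections.** Let $\Sigma_0\subset\Sigma$ contain exactly one point from each pair $\pm y$. Note that $F(-y)=-F(y)$.

**PROPOSITION 6.** *Let $X$ be spanned by vectors $x(y)$ attached to $y$, where $y$ runs through a subset of $\Sigma_0$. Suppose that $X$ meets $F(y)$ for every $y\in\Sigma_0$. Then $X$ is a dense, proper, barrelled subspace of $E$, and $\nabla f$ maps $X$ onto $X^*=Y$.*

**Proof.** Each $y\in\Sigma$ attains its maximum over the unit ball of $(E,\|\cdot\|)$ at a point of $X$. So $X$ is dense and $\nabla f(X)=Y$. By (4.3), $X$ contains no $e_\gamma$.

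To prove that $X$ is barrelled, we must show that a set $M\subset Y$ which is pointwise bounded on $X$ is bounded. (This is an instance of Fonf's thickness theorem for boundaries; cf. [7]. We give a direct argument.) The sets
$$C_n=\{x\in E\mid |\langle x,w\rangle|\le n\ \text{ for all }w\in M\}$$
are weakly closed and cover $X$. Their images under $\nabla f$ cover $Y$, and they are closed because bounded subsets of $E$ are relatively weakly compact. By Baire's theorem, some $\nabla f(C_n)$ contains a closed ball, say with centre $y$ and radius $t>0$.

For nonzero $w\in M$ put $h=tw/|w|_p$. The conjugate $f^*$ has subgradients in $C_n$ at $y\pm h$, whence
$$f^*(y+h)+f^*(y-h)-2f^*(y)\le2nt/|w|_p .$$
The left side has a positive lower bound independent of $w$, since $f^*$ is half the square of a uniformly convex norm. Thus $M$ is bounded.

**THEOREM 1.** *Let $2\le q<\infty$, and let $\Gamma$ have cardinality $\mathfrak c$. There exist an equivalent norm $\|\cdot\|$ on $\ell_q(\Gamma)$ and a dense, proper, barrelled subspace $X$ such that $f=\frac12\|\cdot\|^2$ is Fréchet differentiable and $\nabla f$ is a one-to-one mapping of $X$ onto $X^*$. This mapping is Hölder continuous of order $1/13$ on bounded sets. If $q\ge5$, it is Lipschitzian on all of $X$.*

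**Proof.** *Choice of parameters.* Let $N=5/2$ if $q\ge5$, and $N=12$ otherwise. Starting from a small $\rho_1$, define
$$a_{k+1}=\rho_k^N,\qquad \rho_{k+1}=a_{k+1}^{\,k+1},\qquad a_1=1-\sum_{k\ge2}a_k .$$
Then (2.1) holds, $\delta_k=\rho_k^{N+1}$, and $\varepsilon_k=\rho_k^{1+1/k}$ for $k\ge2$.

If $q\ge5$, take $t_k=\rho_k^{11/10}$. Since $p\le5/4$, the two terms in (4.8) are at most $\rho_k^{17/8}$ and $\rho_k^{11/5}$, so (4.8) holds. Also $\rho_k^{q-2}/a_{k+1}\le\rho_k^{1/2}$, so $\nabla f$ is Lipschitzian by §3.

If $q<5$, take $t_k=\rho_k^5$. The two terms are at most $\rho_k^3$ and $\rho_k^{5/2}$, so (4.8) holds again. In Proposition 2(a), either $n=1$ or $a_n=\rho_{n-1}^{12}\ge(\Delta_0/2)^6$. Hence $\Delta\ge c|h|_p^{14}$. The Hölder estimate follows from (3.2) and homogeneity.

*The induction.* For each poor $y\in\Sigma_0$ choose $x(y)$ as in Proposition 3(a). List the rich points of $\Sigma_0$ without repetition in a transfinite sequence $(y_\alpha)$, each term having fewer than $\mathfrak c$ predecessors. At stage $\alpha$, let $X_\alpha$ be the span of all the vectors chosen so far, and write $y=y_\alpha$.

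If $X_\alpha$ meets $F(y)$, we choose nothing. Otherwise we shall choose $x=x(y)\in F(y)$, attached to $y$, such that

(i) every point of $F(y)$ in $X_\alpha+\mathbb Rx$ is a multiple of $x$;

(ii) $x\notin X_\alpha+R(y')$ for every earlier rich $y'$ at which a choice was made.

*Securing* (i). We find a set $W$ as in Proposition 3(b) such that (i) holds whenever $x=S\mu$ with $\mu$ full and zero on $W$. If $X_\alpha\cap R(y)=\{0\}$, the empty set will do. Otherwise, by (4.2) and Proposition 5, $S$ is one-to-one and $X_\alpha\cap R(y)$ is spanned by a single vector $Sd\ne0$.

Call an element of $A\cup\{\infty\}$ *optional* unless it is the only element of some $A_k$. We claim that if $d$ is balanced, it has a negative entry at an optional element. It has some negative entry, since otherwise a multiple of $Sd$ would lie in $X_\alpha\cap F(y)$. If this entry is not optional, its level is not free, and so $\sigma(d)<0$. Then $\sigma_k(d)<0$ for every $k$. Since $y$ is rich, some $A_k$ has more than one element, and the claim follows. The same reasoning applies to $-d$.

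For each of $d,-d$ which is balanced, put into $W$ one optional element at which it is negative. The set $W$ can contain some $A_k$ only if $d$ and $-d$ are both balanced and $W=A_k$. Suppose this happens.

If $d$ is nonzero at some optional element outside $A_k$, substitute that element for the member of $W$ at which $d$ has the same sign. The new $W$ contains no level. The alternative is that $d$ vanishes at all optional elements outside $A_k$, and this is impossible. Indeed, $\sigma_l(d)=a_l\sigma(d)$ for all $l$. Since $y$ is rich, some $A_l$ with $l\neq k$ has more than one element, so $\sigma(d)=0$. Then $d$ vanishes on the singleton levels too, and is supported by the two elements of $A_k$. By (2.7), $Sd$ has a last nonzero coordinate, contrary to (4.3).

Now let $x=S\mu$, with $\mu$ full and zero on $W$. A point of $F(y)$ in $X_\alpha+\mathbb Rx$ has the form $S(\lambda\mu+td)$. Since $S$ is one-to-one, $\lambda\mu+td$ is nonnegative and balanced by Proposition 1(b). Hence $td$ is balanced and is nonnegative on $W$. By the choice of $W$ this forces $t=0$, which proves (i).

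*Securing* (ii). Consider the family supplied by Proposition 3(b) for this $W$. We claim that each earlier $y'$ excludes at most one of its members.

Suppose two members $x,x'$ lie in $X_\alpha+R(y')$. Since $x(y')\in R(y')$, we have $x+z,\ x'+z'\in R(y')$, where $z,z'$ are combinations of finitely many previously chosen vectors other than $x(y')$. Adjoin to those vectors the basis of the span of $x,x'$ given by Proposition 3(b). By (4.2), the resulting system satisfies the hypothesis of Proposition 5 at $y'$. In particular it is linearly independent. So $x+z$ and $x'+z'$ are independent, contradicting Proposition 5.

There are fewer than $\mathfrak c$ earlier rich points, and the family has $\mathfrak c$ members. The choice can therefore be made.

*Conclusion.* Let $X$ be the span of all the chosen vectors. Proposition 6 applies. To see that $\nabla f$ is one-to-one on $X$, it remains to check that the points of $X\cap F(y)$ are proportional for each $y\in\Sigma_0$. There are three cases.

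If no vector was chosen at $y$, this follows from (4.2) and Proposition 5.

If $y$ is poor and $x\in X\cap F(y)$, then $x-x(y)$ is a finite combination of the $v_\gamma$, $\gamma\in A$. It vanishes by (2.7) and (4.3).

If $y=y_\alpha$ is rich and $x(y)$ was chosen, then (ii) at the later stages gives $X\cap R(y)\subset X_\alpha+\mathbb Rx(y)$, and (i) applies. This proves Theorem 1.

**COROLLARY.** *There is an incomplete, nonseparable normed space which is strictly convex, has modulus of smoothness $O(t^2)$, and on which every continuous linear functional attains its norm.*

**Proof.** Take $q=5$ in Theorem 1. The three properties express that $\nabla f$ is one-to-one, Lipschitzian and onto, respectively.

**REMARK.** Since $X$ is barrelled, the pair $(X,X^*)$ in Theorem 1 satisfies the standing hypotheses of [1, Theorem 4]. So do conditions (a) and (c) of that theorem hold for $f$. Its condition (b), norm rotundity, therefore cannot be replaced by strict convexity.

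A weak form of continuity of the inverse does suffice, by a routine argument. Let $f$ be continuous and convex on a normed space $X$, and let $\nabla f$ be a bijection onto $X^*$ whose inverse $T$ is norm-to-weak continuous. If $\xi\in X^{**}$ is a subgradient of $f^*$ at $y$, then $\langle T(y+th)-\xi,h\rangle\ge0$ for all $h$ and all $t>0$. Hence $\xi=Ty\in X$. Now $f$ extends continuously to the completion of $X$, and each point of the completion is a subgradient of $f^*$ somewhere. Thus $X$ is complete. Reflexivity follows from the Brøndsted–Rockafellar theorem, as at the end of the proof in [1].

**6. Lipschitzian gradients on inner product spaces.** The last assertion of Theorem 1 cannot be extended to $q=2$. The proof averages a large number of points, in the spirit of the Shapley–Folkman lemma.

We shall use the Borwein–Preiss principle [4] in the following form [6, Chapter 1, Theorem 4.2]. Let $\Phi$ be lower semicontinuous and bounded below on a Hilbert space, let $\mu>0$, and let $\Phi(x_0)<\inf\Phi+\mu$. Then there are points $x,w$ with $|x-w|<1$ and $\Phi(x)\le\Phi(x_0)$ such that $x$ minimizes $\Phi+\mu|\cdot-w|^2$.

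**THEOREM 2.** *Let $X$ be an inner product space, and let $f$ be a Fréchet differentiable convex function on $X$. If $\nabla f$ is Lipschitzian and maps $X$ onto $X^*$, then $X$ is complete.*

**Proof.** Identify $X^*$ with the completion $H$ of $X$. Extend $f$ to $H$, and let $L>0$ be a Lipschitz constant for $\nabla f$. If $\nabla f$ takes some value at only one point of $H$, that point must belong to $X$. We show that each $z\in H$ is the mean of finitely many such points.

Put $f_0(x)=f(z+x)-f(z)-\langle x,\nabla f(z)\rangle$. Then $f_0\ge0=f_0(0)$, and hence $|\nabla f_0|^2\le2Lf_0$. The conjugate of $f_0$ is finite on $H$ and therefore continuous. So there are $r,b>0$ with

$$f_0(x)\ge r|x|-b,\qquad x\in H. \tag{6.1}$$

Let $\psi(x)=(1+|x|^2)^{1/2}-1$. Then $0\le\psi(x)\le|x|$ and $|\nabla\psi|\le1$. On the ball $|x|\le1+2b/r$, the second derivative of $\psi$ is bounded below by some $\nu>0$. Choose $\lambda>0$, and then an integer $m\ge2$ and a number $0<\mu\le\lambda$, so that

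$$2(L\lambda b/r)^{1/2}+6\lambda\le r/2,\qquad \frac{L}{2(m-1)}+2\mu\le\frac{\lambda\nu}{4}. \tag{6.2}$$

By (6.1), $f_0-\lambda\psi\ge\frac12f_0-\lambda b/r$. Thus the function
$$\Phi(x)=\sum_{i=1}^m(f_0-\lambda\psi)(x_i)$$
is bounded below on the Hilbert space $Z=\{x\in H^m\mid\sum x_i=0\}$, and $\Phi(0)=0$. The variational principle gives $x,w\in Z$ with $|x-w|<1$ and $\Phi(x)\le0$, such that $x$ minimizes $\Phi+\mu|\cdot-w|^2$ over $Z$.

For some $j$ we have $(f_0-\lambda\psi)(x_j)\le0$. Then $f_0(x_j)\le2\lambda b/r$, and so $|\nabla f_0(x_j)|\le2(L\lambda b/r)^{1/2}$. By minimality, the vector

$$\nabla f_0(x_i)-\lambda\nabla\psi(x_i)+2\mu(x_i-w_i) \tag{6.3}$$

is independent of $i$. Hence $|\nabla f_0(x_i)|\le r/2$ for every $i$, by (6.2). It follows that
$$r|x_i|-b\le f_0(x_i)\le\langle x_i,\nabla f_0(x_i)\rangle\le r|x_i|/2,$$
so that $|x_i|\le2b/r$.

Fix $i$, and let $|h|\le1$. Add $h$ to $x_i$, and subtract $h/(m-1)$ from each of the other components. The first-order terms cancel by (6.3). Minimality and the convexity of $\psi$ then give

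$$0\le\big[f_0(x_i+h)-f_0(x_i)-\langle h,\nabla f_0(x_i)\rangle\big]-\frac{\lambda\nu}{2}|h|^2+\frac{L}{2(m-1)}|h|^2+2\mu|h|^2 .$$

By (6.2), the expression in brackets is at least $\lambda\nu|h|^2/4$.

A convex function with the same gradient at two points is affine on the segment joining them. Therefore $\nabla f$ takes the value $\nabla f(z+x_i)$ only at $z+x_i$. Each $z+x_i$ thus lies in $X$, and so does their mean $z$.

Neither the modulus of continuity nor the exponent $2$ can be relaxed in Theorem 2.

**THEOREM 3.** *Let $\Gamma$ have cardinality $\mathfrak c$. In each of the following cases there exist an equivalent norm on $\ell_q(\Gamma)$ and a dense, proper, barrelled subspace $X$ such that $f=\frac12\|\cdot\|^2$ is Fréchet differentiable, $\nabla f$ maps $X$ onto $X^*$, and the stated estimate holds.*

(a) *$q=2$, and $\omega$ is any given positive nondecreasing function on $(0,2]$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. The estimate is $|\nabla f(x)-\nabla f(x')|_2\le C\omega(\|x-x'\|)$ for distinct unit vectors $x,x'$.*

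(b) *$2<q<\infty$. The estimate is that $\nabla f$ is Lipschitzian.*

**Proof.** Take $a_k$ proportional to $1/k!$. For any admissible sequence $(\rho_k)$, Proposition 3 provides a vector $x(y)\in F(y)$ attached to $y$ for every $y\in\Sigma_0$. Proposition 6 applies to the span of these vectors. Condition (4.8) is not needed for this, so we may let $\rho_k$ decrease as fast as we please.

In case (b), arrange that $\sum\rho_k^{q-2}/a_{k+1}<\infty$, and use the corollary to Proposition 2.

In case (a), arrange that $\omega(t)\ge t/a_{k+1}$ whenever $t\le2\rho_k$. Put $t=\|x-x'\|$, and let $h$ be as in (3.2). Here $\Delta_0=|h|_2^2$, so Proposition 2(a) and (3.2) give $a_n|h|_2\le Ct$. If $n=1$ or $|h|_2\le t$, we are done, because $t\le C\omega(t)$ on $(0,2]$. Otherwise $t<|h|_2<2\rho_{n-1}$, and then $|h|_2\le Ct/a_n\le C\omega(t)$. This completes the proof.

We do not know whether $\nabla f$ can also be made one-to-one in every case of Theorem 3. Nor do we know whether a *separable* strictly convex space on which every functional attains its norm must be complete.

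#### REFERENCES

1. E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. **139** (1969), 443–467.
2. H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math. **3** (2001), 615–647.
3. J. Blatter, *Reflexivity and the existence of best approximations*, Approximation Theory II, Academic Press, New York, 1976, pp. 299–301.
4. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
5. J. M. Borwein and J. Vanderwerff, *Fréchet-Legendre functions and reflexive Banach spaces*, J. Convex Anal. **17** (2010), 915–924.
6. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth analysis and control theory*, Springer, New York, 1998.
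7. V. P. Fonf and J. Lindenstrauss, *Boundaries and generation of convex sets*, Israel J. Math. **136** (2003), 157–172.
8. R. C. James, *A counterexample for a sup theorem in normed spaces*, Israel J. Math. **9** (1971), 511–512.
9. V. Klee, *Dispersed Chebyshev sets and coverings by balls*, Math. Ann. **257** (1981), 251–260.
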